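# The Last Iterate of Normalized Gradient Descent in Singular Statistical Models: A Threshold at Degree Fifteen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized gradient descent (NormGD) divides the gradient by the largest eigenvalue of the sample Hessian. Ren, Zhuo, Sanghavi and Ho proved that in singular statistical models *some* NormGD iterate reaches the statistical radius within $\mathcal O(\log n)$ steps. We ask whether the iterates stay there. For the generalized linear model with link $z^p$ and weak signal, in high dimension, the answer changes between $p=14$ and $p=15$. If $p\le 14$, sampling noise keeps the normalizer large enough, and from every initialization the iterates enter the statistical radius, remain in it, and converge. If $p\ge15$, the NormGD operator has poles, and no last-iterate bound holds uniformly over initializations. The threshold is the degree at which the ground state energy of a spherical spin glass overtakes the edge of the semicircle law. Normalizing by the operator norm of the Hessian is stable for every $p$, while normalizing by its trace is unstable for every $p\ge3$. NormGD is also stable for the over-specified symmetric Gaussian mixture.

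## 1 Introduction

When the Fisher information is degenerate, fixed step-size gradient descent on the sample loss $f_n$ needs polynomially many iterations in the sample size $n$ to reach the statistical radius $r_n$. Ren et al. [1] removed this cost with the NormGD iteration

$$
\theta^{t+1}=\theta^t-\frac{\eta}{\lambda_{\max}(\nabla^2 f_n(\theta^t))}\nabla f_n(\theta^t).
$$

For homogeneous population losses they proved

$$
\min_{s\le t}\|\theta^s-\theta^*\|\le Cr_n\qquad\text{for } t\ge C\log n. \tag{1}
$$

The minimizing index in (1) depends on the unknown $\theta^*$. The analysis stops at radius $r_n$ because the sample Hessian need not be positive definite inside it.

NormGD, however, uses only one eigenvalue. Inside the statistical radius the Hessian is largely noise, and a large random matrix usually has eigenvalues of both signs. This suggests our question: *does the noise itself keep the step size under control, so that the minimum can be deleted from (1)?*

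**Contribution.** We answer this question for both models of [1] as the dimension $d$ grows.

1. **General theory:** A lower bound on the normalizer turns (1) into a bound on every iterate. A single pole of the update rules out any such bound that is uniform over initializations (Theorem 1).

2. **Examples:** Consider the generalized linear model with link $z^p$, weak signal, and $n\gg d^p\log d$. Theorem 2 decides, for three normalizers, whether a uniform last-iterate bound holds with probability tending to one.

   | Normalizer | Uniform last-iterate bound |
   |---|---|
   | largest eigenvalue (NormGD) | holds if and only if $p\le14$ |
   | operator norm | holds for every $p\ge2$ |
   | trace (proposed in [1] for future study) | fails for every $p\ge3$ |

   The positive results also reduce the sample size $(d\log d)^{2p}$ required in [1]. Corollary 1 gives the last-iterate bound for the Gaussian mixture.

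The threshold arises as follows. In direction $u$, the bulk of the noise Hessian is a semicircle on $[-2,2]$ shifted by a random scalar $H(u)$. For a typical $u$ the shift is negligible, but $H$ is a spherical spin glass whose maximum has order one. We show that the limiting maximum is below $1.98$ for $p\le14$ and above $2$ for $p\ge15$. In the second case we must also exclude outlying eigenvalues in a direction that depends on the data. We do this by a log-concavity argument.

**Related works.** Ho et al. [2] studied the tension between speed and stability in singular models. The logarithmic-time guarantees for Polyak step sizes [3], exponentially increasing step sizes [4] and BFGS [5] are, like (1), stated for the best iterate. EM has last-iterate guarantees for the symmetric mixture, but takes polynomially many iterations [6, 7]. Takezawa and Gorbunov [8] study the last iterate of a different method of the same name, which divides by the gradient norm.

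Several of our tools come from spin glass theory. Hessians of isotropic Gaussian fields are described as shifted Gaussian matrices in [9, 10], and Subag [11] controls their bulk uniformly by a net argument. We use the ground state formula of Chen and Sen [12] and Jagannath and Tobasco [13]. Our lower bound on the ground state is an instance of the duality in [13]. Sellke [14] excludes Hessian outliers at near-ground states of even models by interpolation. Our matrix is not the Hessian of the field being maximized, and our models need not be even, so we use Hargé's inequality [15] instead.

**Organization.** Section 2 contains the deterministic theory, Section 3 treats the two models, and Section 4 concludes. Proofs are in Appendices A–C.

**Notation.** We write $\mathbb B(z,r)$ for a closed Euclidean ball and $\mathbb S$ for the unit sphere of $\mathbb R^d$. The letters $u,v$ denote unit vectors, and $\Pi_u=I-uu^\top$. For $Z\sim\mathcal N(0,1)$ let $\mu_j=\mathbb EZ^{2j}$, so that $\mu_{j+1}=(2j+1)\mu_j$. A GOE matrix is symmetric, with independent entries $\mathcal N(0,(1+\delta_{ij})/d)$ for $i\le j$. Constants $c,C$ may depend on $p$, but not on $n$, $d$ or the noise level.

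## 2 General Theory of the Last Iterate

Let $f_n$ be twice continuously differentiable on $\mathbb B(0,R)$, where $R\le\infty$, and let $\nabla f_n(0)=0$. Let $\Lambda(\theta)$ be one of

$$
\lambda_{\max}(\nabla^2f_n(\theta)),\qquad \|\nabla^2f_n(\theta)\|_{\rm op},\qquad d^{-1}\operatorname{tr}\nabla^2f_n(\theta).
$$

We study $\theta^{t+1}=F_n(\theta^t)$, where $F_n(\theta)=\theta-\eta\nabla f_n(\theta)/\Lambda(\theta)$ and stationary points are left fixed. Given $\alpha>\gamma\ge0$ and $r_n>0$, put

$$
w(r)=r^\alpha+r_n^{\alpha-\gamma}r^\gamma .
$$

**(A.1) (Homogeneity up to noise)** For all $\theta\in\mathbb B(0,R)$, with $r=\|\theta\|$,

$$
\big(c_1r^\alpha-c_2r_n^{\alpha-\gamma}r^\gamma\big)I\preceq\nabla^2f_n(\theta)\preceq c_2w(r)I .
$$

Assumptions (W.1) and (W.2) of [1] imply (A.1), with $r_n^{\alpha-\gamma}$ equal to their noise function. Define $\bar r$ by

$$
(\bar r/r_n)^{\alpha-\gamma}=\max\{1,\ 2(\alpha+1)c_2/c_1\}.
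$$

For $r\ge\bar r$, (A.1) gives $\nabla^2f_n\succeq c_1w(r)I/4$. Hence all three normalizers are at least $c_1w(r)/4$ there, and the next assumption only concerns $\mathbb B(0,\bar r)$.

**(A.2) (Curvature floor)** For all $\theta\in\mathbb B(0,R)$, we have $\Lambda(\theta)\ge c_3w(\|\theta\|)$.

A *pole* is a point at which $\Lambda=0$ and $\nabla f_n\ne0$, and which is a limit of points with $\Lambda\neq0$.

**Theorem 1.** *Assume (A.1) with $R\ge2\bar r$. There are $\eta_0,c>0$, depending only on $\alpha$ and the constants $c_i$ in the assumptions used, such that the following hold for $0<\eta\le\eta_0$.*

*(a) Under (A.2), for all $\theta^0\in\mathbb B(0,R)$ and all $t\geq 0$,*

$$
\|\theta^t\|\le\max\{(1-c\eta)^t\|\theta^0\|,\ 2\bar r\}.
$$

*The values $f_n(\theta^t)$ are nonincreasing. If $f_n$ is analytic, $\theta^t$ converges to a stationary point.*

*(b) If $R=\infty$, then for every $t\ge1$ the map $\theta^0\mapsto\theta^t$ is unbounded on every neighborhood of a pole.*

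Appendix A contains the short proof. The main work is to decide which alternative a given model satisfies.

## 3 Examples

### 3.1 Generalized Linear Model (GLM)

Fix an integer $p\ge2$ and put $k=p-2$. We observe

$$
Y_i=(X_i^\top\theta^*)^p+\sigma\varepsilon_i,\qquad i=1,\dots,n,
$$

where $\sigma>0$ and all $X_i\sim\mathcal N(0,I_d)$ and $\varepsilon_i\sim\mathcal N(0,1)$ are independent. The statistical radius is $r_n=(\sigma^2d/n)^{1/(2p)}$. Limits are taken in the regime

$$
d\to\infty,\qquad n/(d^p\log d)\to\infty. \tag{2}
$$

**Least-square loss:** The loss $\mathcal L_n(\theta)=\frac1{2n}\sum_i(Y_i-(X_i^\top\theta)^p)^2$ equals $\mathcal L_n(0)+S_n(\theta)-P_n(\theta)$, where

$$
S_n(\theta)=\frac1{2n}\sum_i(X_i^\top\theta)^{2p},\qquad P_n(\theta)=\frac1n\sum_iY_i(X_i^\top\theta)^p .
$$

With $b=p(p-1)\sqrt{\mu_k}$, its Hessian is

$$
\nabla^2\mathcal L_n(ru)=r^k\big[r^pA_n(u)-b\,r_n^pB_n(u)\big], \tag{3}
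$$

where

$$
A_n(u)=\frac{p(2p-1)}n\sum_i(X_i^\top u)^{2p-2}X_iX_i^\top,\qquad
B_n(u)=\frac1{\sigma\sqrt{nd\mu_k}}\sum_iY_i(X_i^\top u)^kX_iX_i^\top .
$$

When $A_n(u)\succ0$, the NormGD normalizer vanishes at some $ru$ with $r>0$ exactly when $B_n(u)\succ0$. We must therefore decide whether the random polynomial $P_n$ has a positive definite Hessian anywhere.

**Gaussian model of the noise:** Let $\mathcal P$ be the space of polynomials of degree at most $p$ on $\mathbb R^d$, with inner product $\langle Q,Q'\rangle=\mathbb E[Q(X_1)Q'(X_1)]$. Let $g$ be a standard Gaussian vector in $\mathcal P$, and put $G(Q)=\langle g,Q\rangle/\sqrt{d\mu_k}$. Define a scalar field $H$ and symmetric matrix fields $B,W$ by

$$
H(u)=G\big((u^\top x)^k\big),\qquad v^\top B(u)v=G\big((u^\top x)^k(v^\top x)^2\big),
$$

$$
W(u)=\Pi_u\big(B(u)-H(u)I\big)\Pi_u .
$$

**Lemma 1.** *Let $A(u)=p(2p-1)\mu_{p-1}\big(I+(2p-2)uu^\top\big)$. Under (2), $g$ can be coupled with the data so that, with probability tending to one,*

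$$
\sup_u\|A_n(u)-A(u)\|_{\rm op}=o(1),\qquad
\sup_u\|B_n(u)-B(u)\|_{\rm op}\le C(\|\theta^*\|/r_n)^p+o(1).
$$

On $u^\perp$, the quadratic form of $B(u)$ is that of $H(u)I+W(u)$. The next two lemmas treat these two terms.

**Lemma 2.** *Let $\Delta(u)$ be the Wasserstein-1 distance between the empirical spectral distribution of $W(u)$ and the semicircle law on $[-2,2]$. Then $\mathbb E\sup_u\Delta(u)\to0$.*

**Lemma 3.** *The maximum $\max_uH(u)$ converges in $L^1$ to a constant $E_k$, which is positive for $k\ge1$. Moreover,*

$$
E_k<1.98\quad(k\le12),\qquad\qquad E_k\ge0.78\log13>2.0006\quad(k\ge13).
$$

These lemmas give $\max_u\lambda_{\min}(B(u))\le E_k-2+o_P(1)$. They do not give the reverse inequality, because Lemma 2 cannot detect a single outlying eigenvalue.

**Lemma 4.** *Let $k\ge13$. Then $\max_u\lambda_{\min}(B(u))\to E_k-2$ in probability. In addition, with probability tending to one,*

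$$
u^\top B(u)u\ge(2k+1)\big(H(u)-0.9\big)\qquad\text{for all }u. \tag{4}
$$

We can now state the main result.

**Theorem 2.** *For every $p\ge2$ there are $c,C,\eta_0>0$ with the following property. Assume (2) and $\|\theta^*\|\le cr_n$. Then the statements below hold with probability tending to one.*

*(i) Let $\Lambda$ be the largest eigenvalue and $p\le14$, or let $\Lambda$ be the operator norm and $p$ be arbitrary. For all $0<\eta\le\eta_0$, all $\theta^0\in\mathbb R^d$ and all $t\ge0$,*

$$
\|\theta^t-\theta^*\|\le(1-c\eta)^t\|\theta^0\|+C\Big(\frac{\sigma^2d}{n}\Big)^{1/(2p)} .
$$

*The loss is nonincreasing along the iterates, which converge to a stationary point.*

*(ii) Let $\Lambda$ be the largest eigenvalue and $p\ge15$, or let $\Lambda$ be the normalized trace and $p\ge3$. For all $0<\eta\le\eta_0$ and all $t\ge1$,*

$$
\sup_{\|\theta^0\|\le Cr_n}\|\theta^t-\theta^*\|=\infty ,
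$$

*where the supremum is over initializations for which $\theta^t$ is defined.*

*(iii) Let $\Lambda$ be the largest eigenvalue and $p\ge15$. For every $R\ge Cr_n$ there is $\eta_1>0$, depending on $R$ and the data, such that every $\eta\in(0,\eta_1)$ admits a time $t$ with the following property. For every $M$, some initialization satisfies*

$$
R\le\|\theta^0\|\le2R,\qquad\|\theta^t-\theta^*\|\le Cr_n,\qquad\|\theta^{t+1}-\theta^*\|\ge M .
$$

Lemmas 1–4 and Theorem 2 are proved in Appendix B.

**On the operator norm:** Outside $\mathbb B(0,\bar r)$ the Hessian is positive definite, so the operator-norm method coincides with NormGD. It therefore removes the need for a stopping rule at every degree, with no new tuning parameter.

**On the negative statements:** Part (iii) shows that neither a distant start nor a small step size restores the guarantee. A trajectory can reach the statistical radius and then be thrown arbitrarily far. The bad initializations depend on the data, and we do not claim that a random initialization fails.

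**On the regime (2):** For fixed $d$ and $\theta^*=0$, the matrix $B_n(e_1)$ converges in law to a nondegenerate Gaussian symmetric matrix. NormGD then has poles with probability bounded away from zero for every $p$, so its stability requires growing dimension. Also, $\|A_n(X_1/\|X_1\|)\|_{\rm op}\ge\|X_1\|^{2p}/n$. Hence (A.1) with dimension-free constants requires $n\gtrsim d^p$.

### 3.2 Gaussian Mixture Models (GMM)

Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(0,I_d)$. Fit $\frac12\mathcal N(-\theta,I_d)+\frac12\mathcal N(\theta,I_d)$ by minimizing the average negative log-likelihood $\bar{\mathcal L}_n$. This is the over-specified model of [1], with $\theta^*=0$. Here a single random matrix bounds the Hessian from below at every point.

**Corollary 1.** *Let $d\to\infty$ and $n/d\to\infty$. There are universal $c,C,\eta_0>0$ such that, with probability tending to one, NormGD satisfies*

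$$
\|\theta^t\|\le\max\{(1-c\eta)^t\|\theta^0\|,\ C(d/n)^{1/4}\}
$$

*for all $0<\eta\le\eta_0$, all $\|\theta^0\|\le1/2$ and all $t\ge0$.*

The proof is in Appendix C.

## 4 Conclusion

Inside the statistical radius, NormGD is governed by whether the noise can make the loss strictly concave somewhere. In high dimension it cannot do so for the symmetric Gaussian mixture or for monomial links of degree at most 14, and the best-iterate guarantee becomes a last-iterate guarantee. From degree 15 onward it can, and replacing the largest eigenvalue by the operator norm restores stability. Whether randomly initialized NormGD stays away from the poles when $p\ge15$ remains open.

---

# Supplement

## A Proof of Theorem 1

Write $r=\|\theta\|$. By (A.1), $\|\nabla^2f_n(\theta)\|_{\rm op}\le c_2w(r)$. Integrating the Hessian from $0$ to $\theta$ gives $\|\nabla f_n(\theta)\|\le c_2w(r)r$. For $r\ge\bar r$ it also gives

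$$
\langle\nabla f_n(\theta),\theta\rangle\ge\frac{c_1r^{\alpha+2}}{\alpha+1}-c_2r_n^{\alpha-\gamma}r^{\gamma+2}\ge\frac{c_1}{4(\alpha+1)}w(r)r^2 .
$$

(a) The step size $h=\eta/\Lambda(\theta)$ lies between $\eta/(c_2w(r))$ and $\eta/(c_3w(r))$. For $r\ge\bar r$ and small $\eta$,

$$
\|F_n(\theta)\|^2\le\Big(1-\frac{\eta c_1}{2(\alpha+1)c_2}+\frac{\eta^2c_2^2}{c_3^2}\Big)r^2\le(1-c\eta)^2r^2 .
$$

For every $r$, the step has length at most $\eta c_2r/c_3\le r/2$. Hence $r\le\bar r$ implies $\|F_n(\theta)\|\le2\bar r$. The bound on $\|\theta^t\|$ follows by induction.

Along a step the Hessian has norm at most $2^\alpha c_2w(r)$, which is at most $1/h$ for small $\eta$. Therefore

$$
f_n(F_n(\theta))\le f_n(\theta)-\tfrac12\|\nabla f_n(\theta)\|\,\|F_n(\theta)-\theta\| .
$$

For analytic $f_n$, a bounded sequence that satisfies this inequality and does not move from stationary points converges [16]. Its limit is stationary because $h$ is bounded below on bounded sets.

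(b) The map $F_n$ is unbounded near a pole. For $r\ge\bar r$ the step has length at most $4\eta c_2r/c_1\le r/2$. Hence $\|\theta^t\|\ge2^{1-t}\|\theta^1\|$ whenever $\|\theta^1\|\ge2^t\bar r$. ∎

## B Proofs for Generalized Linear Models

We repeatedly use Gaussian concentration for Lipschitz functions. We also use the Sudakov–Fernique inequality: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

On unit vectors, the multilinear form $G(\prod_{j\le p}u_j^\top x)$ has variance at most $C/d$. A union bound over a $1/(2p)$-net in each argument bounds the expectation of its supremum by $C$. The same holds for the $k$-linear form defining $H$. Consequently, the suprema of $|H|$ and $\|B\|_{\rm op}$, and the operator-norm Lipschitz constant of $u\mapsto W(u)$, have expectations at most $C$. By concentration, the two suprema are at most $C$ with probability tending to one.

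### B.1 Proof of Lemma 1

Define the operator $\widehat\Sigma$ on $\mathcal P$ by

$$
\langle Q,\widehat\Sigma Q'\rangle=\frac1n\sum_iQ(X_i)Q'(X_i).
$$

In the orthonormal Hermite basis, it is the empirical second-moment matrix of the isotropic vector $y=(h_{\mathbf a}(X))_{|\mathbf a|\le p}$. The univariate bound $h_j(t)^2\le C(1+t^2)^j$ gives $\|y\|^2\le C(d+\|X\|^2)^p$.

Rudelson's inequality [17], for an isotropic vector of dimension at most $n$, states that

$$
\mathbb E\|\widehat\Sigma-I\|_{\rm op}\le C\sqrt{\frac{\log n}n}\,\big(\mathbb E\|y\|^{\log n}\big)^{1/\log n}
$$

whenever the right side is below one. Here the right side is at most $C\sqrt{(d+\log n)^p\log n/n}$, which tends to zero by (2). Taking $Q=Q'=(u^\top x)^{p-1}(v^\top x)$ proves the claim about $A_n$.

Let $\hat g\in\mathcal P$ represent the functional $Q\mapsto n^{-1/2}\sum_i\varepsilon_iQ(X_i)$. Given the design, $\hat g\sim\mathcal N(0,\widehat\Sigma)$. The operator $\widehat\Sigma$ is almost surely invertible once $n\ge\dim\mathcal P$, so $g=\widehat\Sigma^{-1/2}\hat g$ is standard Gaussian.

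Apply Sudakov–Fernique, conditionally on the design, to the family $Q=\pm(u^\top x)^k(v^\top x)^2$. This gives

$$
\mathbb E_g\sup_Q\frac{\langle\hat g-g,Q\rangle}{\sqrt{d\mu_k}}\le\|\widehat\Sigma^{1/2}-I\|_{\rm op}\ \mathbb E\sup_u\|B(u)\|_{\rm op}=o_P(1).
$$

Finally, the signal contributes $\langle(\theta^{*\top}x)^p,\widehat\Sigma Q\rangle/(r_n^p\sqrt{\mu_k})$ to $\pm v^\top B_n(u)v$. When $\|\widehat\Sigma\|_{\rm op}\le2$, this is at most $C(\|\theta^*\|/r_n)^p$ in absolute value. ∎

### B.2 Proof of Lemma 2

For $u=e_1$, the nonzero entries of $W(u)$ are $G(x_1^k(x_ix_j-\delta_{ij}))$ with $i,j\ge2$. For $i\le j$ these polynomials are orthogonal, with squared norms $(1+\delta_{ij})\mu_k$. Thus $W(u)$ is a GOE matrix on $u^\perp$. Wigner's theorem gives $\mathbb E\Delta(u)\to0$, and this expectation does not depend on $u$.

The linear map $g\mapsto W(u)$ has norm $\sqrt{2/d}$ into the Frobenius norm. By the Hoffman–Wielandt inequality, $\Delta(u)$ is a $(\sqrt2/d)$-Lipschitz function of $g$. Also, $|\Delta(u)-\Delta(u')|\le\|W(u)-W(u')\|_{\rm op}$. Using a $1/d$-net with at most $(3d)^d$ points, we obtain

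$$
\mathbb E\sup_u\Delta(u)\le\mathbb E\Delta(e_1)+\frac{2\sqrt{d\log(3d)}}d+\frac Cd\to0 .\qquad∎
$$

We record two consequences. Uniformly in $u$,

$$
\lambda_{\min}(W(u))\le-2+o_P(1),\qquad\lambda_{\max}(W(u))\ge2-o_P(1). \tag{5}
$$

In addition,

$$
\mathbb E\sup_u|\operatorname{tr}W(u)|/d\to0. \tag{6}
$$

### B.3 Proof of Lemma 3

Directly, $E_0=0$ and $E_1=1$, so let $k\ge2$. The covariance of $H$ is $\xi_k(u^\top u')/d$, where

$$
\xi_k(q)=\mathbb E[Z^kZ_q^k]/\mu_k
$$

and $Z,Z_q$ are standard normal with correlation $q$. By the Hermite expansion, $\xi_k$ is a polynomial with nonnegative coefficients. It satisfies $\xi_k(1)=1$ and $\xi_k'(1)=k^2/(2k-1)$.

Thus $H$ is a spherical mixed spin glass. Its constant component has mean zero and vanishing variance. By rotation invariance, its linear component acts as an external field whose squared strength tends to $\xi_k'(0)$. The ground state formula [12, 13] states that $\mathbb E\max H$ converges to

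$$
E_k=\frac12\inf_\phi\Big\{\xi_k'(0)\phi(0)+\int_0^1\Big(\xi_k''\phi+\frac1\phi\Big)dq\Big\}, \tag{7}
$$

where $\phi$ ranges over positive, continuous, concave, nonincreasing functions on $[0,1]$. Concentration gives convergence in $L^1$. Formula (7) also gives $E_k\ge\int_0^1\sqrt{\xi_k''}>0$.

**Bound for $k\le12$.** Take $\phi(q)=\frac18+\frac54(1-q)$ and integrate by parts:

$$
2E_k\le\frac{\xi_k'(1)}8+\frac54+\frac45\log11\le\frac{18}{23}+\frac54+\frac45\log11<3.96 .
$$

**Bound for $k\ge13$.** Let $\psi(x)=\log(1+12x)-12x/13$. This function is increasing and concave on $[0,1]$, with $\psi'(1)=0$ and $1<\psi(1)<1.6419$. We claim that

$$
\xi_k(q)\le\zeta(q):=1-0.6084\,\psi(1-q)\qquad(0\le q\le1). \tag{8}
$$

Assume (8) and put $D=\zeta-\xi_k$. Then $D\ge0$ and $D(1)=0$, so $D'(1)\le0$. For smooth admissible $\phi$, two integrations by parts give

$$
D'(0)\phi(0)+\int_0^1D''\phi=D'(1)\phi(1)+D(0)\phi'(0)+\int_0^1D\phi''\le0 .
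$$

By Bernstein approximation, the left side is nonpositive for every admissible $\phi$. Since $\zeta'(0)=0$ and $0.6084=0.78^2$, formula (7) yields

$$
E_k\ge\frac12\inf_\phi\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)\ge\int_0^1\sqrt{\zeta''}=0.78\log13 .
$$

It remains to prove (8). In polar coordinates, $ZZ_q=\varrho^2(t-S)$, where $t=(1+q)/2$ and $S$ has the arcsine law on $[0,1]$, independently of the radius $\varrho$. Hence $\xi_k(q)=\mathbb E(t-S)^k/\mathbb E(1-S)^k$. Moreover,

$$
m(t):=\mathbb E(t-S)_+^k=\frac{t^{k+1/2}}\pi\int_0^1\frac{(1-y)^k\,dy}{\sqrt{y(1-ty)}}\le t^{k+1/2}m(1),
$$

and $\mathbb E(S-t)_+^k=m(1-t)$ by symmetry. With $x=1-q$ and $k\ge13$, it follows that

$$
\xi_k(q)\le(1-x/2)^{27/2}+(x/2)^{27/2}.
$$

The last term is at most $10^{-4}x\le10^{-4}\psi(x)$. It therefore suffices to show that

$$
J(x):=1-(1-x/2)^{27/2}-0.6085\,\psi(x)\ge0\qquad(0\le x\le1).
$$

On $[0.99,1]$ we have $J\ge1-0.505^{27/2}-0.6085\cdot1.6419>0$. Indeed, the two subtracted terms are below $0.0001$ and $0.9991$.

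On $[0,0.99]$, consider

$$
J'(x)=6.75\,(1-x/2)^{25/2}-a\,\frac{1-x}{1+12x},\qquad a=\frac{144\cdot0.6085}{13}\in(6.74,6.741).
$$

The logarithmic derivative of the ratio of the first term to the second has the sign of $300x^2-301x+27$. So this ratio increases, then decreases, then increases. We have $J'(0)>0$ and $J'(0.99)<0.002-0.005<0$. Hence $J'$ changes sign exactly once on $[0,0.99]$, from positive to negative. It follows that $J\ge\min\{J(0),J(0.99)\}=0$ there. ∎

### B.4 Proof of Lemma 4

The upper bound follows from (5) and Lemma 3. For the lower bound, rescale the radial direction:

$$
\widetilde B(u)=D_uB(u)D_u,\qquad D_u=\Pi_u+(2k+1)^{-1/2}uu^\top .
$$

**Step 1: a fixed direction.** For $u=e_1$ and $j\ge2$, the entries $\widetilde B_{1j}=G(x_1^{k+1}x_j)/\sqrt{2k+1}$ have variance $1/d$. They are independent of each other and of $W(e_1)$. Thus $\widetilde B(e_1)$ can be coupled with a $d\times d$ GOE matrix $M$ so that $\mathbb E\|\widetilde B(e_1)+M\|_{\rm op}\le C/\sqrt d$.

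The process $v^\top Mv$ has increment variances at most $4\|v-v'\|^2/d$. With $z\sim\mathcal N(0,I_d)$, Sudakov–Fernique gives

$$
\begin{aligned}
\mathbb E\lambda_{\max}(M+e_1e_1^\top)&\le\mathbb E\sup_v\Big(\frac{2z^\top v}{\sqrt d}+v_1^2\Big)\\
&\le\max_{0\le s\le1}\big(2\sqrt{1-s}+s\big)+o(1)=2+o(1).
\end{aligned}
$$

Therefore

$$
\mathbb E\lambda_{\min}\big(\widetilde B(e_1)-e_1e_1^\top\big)\ge-2-o(1). \tag{9}
$$

**Step 2: the radial entry.** Put $V(u)=H(u)-u^\top\widetilde B(u)u$. Then $V(u)=G(\omega(u^\top x))$, where $\omega(z)=z^k-z^{k+2}/(2k+1)$. Expand $\omega$ in Hermite polynomials and use $1-q^j\le j(1-q)$ on $[-1,1]$. This gives

$$
\mathbb E(V(u)-V(u'))^2\le\frac{\mathbb E\omega'(Z)^2}{\mu_k}\cdot\frac{\|u-u'\|^2}d .
$$

For $k\ge13$,

$$
\frac{\mathbb E\omega'(Z)^2}{\mu_k}=\frac4{2k+1}+\frac{2k^2}{4k^2-1}<0.65 .
$$

Sudakov–Fernique gives $\mathbb E\max_uV(u)\le0.81$, and concentration proves (4).

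**Step 3: a direction chosen from the noise.** Given $g$, draw $U\in\mathbb S$ with density $e^{\beta H(u)}/\mathcal Z(g)$ relative to the uniform probability measure. For each $d$, choose $\beta$ so large that $\mathbb EH(U)\ge\mathbb E\max H-1/d$.

The joint law of $(g,U)$ is rotation invariant, so $U$ is uniform. The conditional law $\nu$ of $g$ given $U=e_1$ therefore has density

$$
\exp\big(\beta H(e_1)-\log\mathcal Z(g)\big)
$$

relative to the standard Gaussian measure. This density is log-concave, because $H(e_1)$ is linear in $g$ and $\log\mathcal Z$ is convex.

The matrix $\bar B=\mathbb E_\nu\widetilde B(e_1)$ commutes with every orthogonal map fixing $e_1$. Hence $\bar B=h\Pi_{e_1}+h'e_1e_1^\top$, where

$$
h=\mathbb EH(U)+\frac{\mathbb E\operatorname{tr}W(U)}{d-1},\qquad h'=\mathbb EH(U)-\mathbb EV(U).
$$

By (6), Lemma 3 and Step 2,

$$
\bar B\succeq(E_k-o(1))I-e_1e_1^\top . \tag{10}
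$$

**Step 4: comparison.** Hargé's inequality [15] states the following. If a probability measure $\nu$ has a log-concave density relative to the standard Gaussian measure, then every convex $\Phi$ satisfies

$$
\mathbb E_\nu\Phi(g-\mathbb E_\nu g)\le\mathbb E\,\Phi(g),
$$

where $g$ is standard Gaussian on the right.

Since $\widetilde B(e_1)$ is linear in $g$, we may take $\Phi(g)=-\lambda_{\min}(\bar B+\widetilde B(e_1))$. Together with (9) and (10), this gives

$$
\begin{aligned}
\mathbb E\max_u\lambda_{\min}(\widetilde B(u))&\ge\mathbb E\lambda_{\min}(\widetilde B(U))=\mathbb E_\nu\lambda_{\min}(\widetilde B(e_1))\\
&\ge\mathbb E\lambda_{\min}\big(\bar B+\widetilde B(e_1)\big)\ge E_k-2-o(1).
\end{aligned}
$$

The maximum on the left is a $(C/\sqrt d)$-Lipschitz function of $g$, so it concentrates about its mean. Finally, if $\widetilde B(u)\succeq sI$ with $s>0$, then $B(u)\succeq sD_u^{-2}\succeq sI$. Since $E_k>2$, the lemma follows. ∎

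### B.5 Proof of Theorem 2(i) and (ii)

Fix $\delta\in(0,10^{-4}]$, with $3\delta<E_k$ if $k\ge1$. Choose $c$ in the theorem small enough. With probability tending to one, the following then hold together:

- $\sup_u\|A_n(u)-A(u)\|_{\rm op}=o(1)$ and $\sup_u\|B_n(u)\|_{\rm op}\le C$.
- $\sup_u\|B_n(u)-B(u)\|_{\rm op}\le\delta$ and $|\max H-E_k|\le\delta$.
- The errors in (5) are at most $\delta$, and $\sup_u|d^{-1}\operatorname{tr}B(u)-H(u)|\le\delta$.
- If $k\ge13$, then (4) holds and $\max_u\lambda_{\min}(B(u))\ge E_k-2-\delta$.

We work on this event. By (3), Assumption (A.1) holds on $\mathbb R^d$ with $\alpha=2p-2$ and $\gamma=p-2$.

**Largest eigenvalue, $p\le14$.** For every $u$,

$$
\lambda_{\min}(B_n(u))\le H(u)-2+2\delta\le-0.01 .
$$

Since $A_n(u)\succeq I$, equation (3) gives $\Lambda(ru)\ge r^k(r^p+0.01\,b\,r_n^p)$. This is (A.2).

**Operator norm.** Let $r\le\bar r$. The compression of $r^pA_n(u)$ to $u^\perp$ is a scalar matrix up to an error $o(r_n^p)$. By (5), the extreme eigenvalues of the compression of $B_n(u)$ differ by at least $3$. Hence $\Lambda(ru)\ge b\,r^kr_n^p$, which gives (A.2).

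In both cases, Theorem 1(a) and $\|\theta^*\|\le cr_n$ prove (i).

For (ii), let $\theta\ne0$ be a stationary point. Euler's identity gives $P_n(\theta)=2S_n(\theta)$. Consequently,

$$
\theta^\top\nabla^2\mathcal L_n(\theta)\theta=2p^2S_n(\theta)>0,\qquad\mathcal L_n(\theta)<\mathcal L_n(0). \tag{11}
$$

**Largest eigenvalue, $p\ge15$.** Since $E_k-2>2\delta$, some $u$ has $B_n(u)\succ0$. The function $r\mapsto r^{-k}\Lambda(ru)$ increases strictly from a negative value to $+\infty$. By (11), its zero is not a stationary point, so it is a pole.

**Trace, $p\ge3$.** At a maximizer of $H$ we have $d^{-1}\operatorname{tr}B_n(u)\ge E_k-3\delta>0$. For $u$ in an open set, $\Lambda(ru)$ therefore has a unique positive zero, which depends smoothly on $u$. These zeros form a hypersurface.

If all its points were stationary, the Hessian would annihilate the tangent spaces and so have rank at most one. Having trace zero, it would vanish, contrary to (11). Hence there is a pole.

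All poles lie in $\mathbb B(0,\bar r)$, so Theorem 1(b) proves (ii). ∎

### B.6 Proof of Theorem 2(iii)

We stay on the event of Appendix B.5 and take $R\ge\bar r$. The plan is to find a gradient flow line from a distant point to a pole, and then show that a curve of NormGD trajectories must follow it there.

**Step 1: local minima of $P_n$ on the sphere.** Put $\tau=u^\top B_n(u)u$, which is a positive multiple of $P_n(u)$. The spherical Hessian of $P_n$ at $u$ is a positive multiple of the compression of $B_n(u)-\frac{\tau}{k+1}I$ to $u^\perp$. If this Hessian is positive semidefinite, then (5) and (4) give

$$
\frac\tau{k+1}\le H(u)-2+2\delta\le\frac\tau{2k+1}-1 .
$$

This forces $P_n(u)<0$.

Gradient descent flow of $P_n$ on $\mathbb S$ converges, by Łojasiewicz's theorem. By the center-stable manifold theorem, the limit has a positive semidefinite Hessian for almost every starting point. The set $\{u:B_n(u)\succ0\}$ is open and nonempty. It therefore contains a point $u_0$ whose spherical descent flow reaches $\{P_n<0\}$ in finite time.

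**Step 2: a flow line from far away.** In polar coordinates, after a change of time, the ascent flow of $\mathcal L_n$ is

$$
\dot u=-\nabla_{\mathbb S}P_n(u)+r^p\nabla_{\mathbb S}S_n(u),\qquad\dot r=r\big(2p\,r^pS_n(u)-pP_n(u)\big).
$$

This system is smooth at $r=0$. For small $r>0$, the trajectory from $ru_0$ thus starts in $\{\Lambda<0\}$ and reaches $\{P_n<0\}$, where $\mathcal L_n>\mathcal L_n(0)$. By (11) no stationary point has such a value, so the trajectory is unbounded. The same holds for an open set $O\subset\{\Lambda<0\}$ of starting points.

The set $\mathcal N=\{\theta\ne0:\Lambda(\theta)=0\}$ is semialgebraic and meets each ray at most once. It is therefore the union of a relatively open smooth hypersurface and finitely many manifolds of lower dimension. Apply Sard's theorem to the flow map on each of these pieces. Almost every trajectory then meets $\mathcal N$ only in the hypersurface, and transversally.

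Reverse such a trajectory from $O$. We obtain a descent trajectory $x(s)$ with $\|x(0)\|=3R/2$ that first meets $\mathcal N$, transversally, at a point $z$.

Along the ray through $z$, the function $\Lambda$ changes sign. Near $z$, the set $\mathcal N$ thus has a smooth defining function $\chi$ with the same sign as $\Lambda$, and $\langle\nabla\chi(z),\nabla\mathcal L_n(z)\rangle>0$. Choose $\rho,a>0$ so small that $\mathbb B(z,3\rho)$ lies in this neighborhood and contains no stationary point, and that

$$
\chi(\theta')\le\chi(\theta)-a\|\theta'-\theta\| \tag{12}
$$

for every gradient descent step $\theta\mapsto\theta'$ of length at most $\rho$ from $\theta\in\mathbb B(z,2\rho)$.

**Step 3: discrete trajectories.** Let $\Gamma$ parametrize the segment from $x(0)$ to $F_n(x(0))$ on $[0,1]$. Extend it continuously by $\Gamma(s+1)=F_n(\Gamma(s))$ as long as $\Lambda(\Gamma(s))>0$. Write $\ell(s)=\|\Gamma(s+1)-\Gamma(s)\|$.

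On $\{\Lambda>0\}$, NormGD is the Euler scheme for the locally Lipschitz field $-\nabla\mathcal L_n/\Lambda$. As $\eta\to0$, it follows $x(\cdot)$ uniformly up to any fixed point before $z$. Hence, for every sufficiently small $\eta$, there is an integer $N$ such that $\Lambda\circ\Gamma>0$ on $[0,N+1]$ and

$$
\Gamma(s)\in\mathbb B(z,\rho),\qquad\chi(\Gamma(s))<a\rho,\qquad\ell(s)<\rho\qquad(N\le s\le N+1).
$$

Let $T$ be the first time after $N+1$ at which $\Lambda(\Gamma(T))=0$ or $\ell(T)=\rho$. Apply (12) inductively to the trajectories that start in $\Gamma([N,N+1])$. Before time $T$, the function $\chi$ stays in $(0,a\rho)$ along each of them. Each therefore travels a total distance less than $\rho$ and stays in $\mathbb B(z,2\rho)$. Step lengths are bounded below there, so $T<\infty$.

If $\Lambda(\Gamma(T))=0$, then $\Gamma$ has met $\mathcal N$. Otherwise $\ell(T)=\rho$, and (12) gives $\chi(\Gamma(T+1))\le0$. The arc $\Gamma([T,T+1])$ is continuous and lies in $\mathbb B(z,3\rho)$, so it meets $\mathcal N$.

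In either case there is a first time $s^*$ with $\Gamma(s^*)\in\mathcal N$, and this point is a pole by (11). Put $t=\lceil s^*\rceil-1$ and $\theta^0=\Gamma(s-t)$. For small $\eta$, the initial segment lies in $\{R\le\|\theta\|\le2R\}$. As $s\uparrow s^*$, we have $\theta^t\to\Gamma(s^*)\in\mathbb B(0,\bar r)$ and $\|\theta^{t+1}\|\to\infty$. ∎

## C Proof for Gaussian Mixture Models

Ren et al. [1, Section 3.2 and Appendix D] prove two bounds on $\mathbb B(0,1/2)$. First, the population Hessian lies between $c\|\theta\|^2I$ and $C\|\theta\|^2I$. Second, if $n\ge Cd\log(1/\delta)$, then with probability $1-\delta$ the sample Hessian is uniformly within $C\sqrt{(d+\log(1/\delta))/n}$ of it in operator norm. Letting $\delta\to0$ slowly gives (A.1) with $\alpha=2$, $\gamma=0$ and $r_n=(d/n)^{1/4}$. The loss is even, so $\nabla\bar{\mathcal L}_n(0)=0$.

With $\widehat S=\frac1n\sum_iX_iX_i^\top$,

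$$
\nabla^2\bar{\mathcal L}_n(\theta)=I-\widehat S+\frac1n\sum_i\tanh^2(X_i^\top\theta)X_iX_i^\top\succeq I-\widehat S .
$$

When $d\to\infty$ and $d/n\to0$, the spectral distribution of $\sqrt{n/d}\,(I-\widehat S)$ converges to the semicircle law on $[-2,2]$ [18]. So, with probability tending to one, $\lambda_{\max}(\nabla^2\bar{\mathcal L}_n(\theta))\ge r_n^2$ for all $\theta$. This gives (A.2), and Theorem 1(a) proves Corollary 1. ∎

## References

[1] T. Ren, J. Zhuo, S. Sanghavi, N. Ho. Improving computational complexity in statistical models with second-order information. arXiv:2202.04219.

[2] N. Ho, K. Khamaru, R. Dwivedi, M. J. Wainwright, M. I. Jordan, B. Yu. Instability, computational efficiency and statistical accuracy. arXiv:2005.11411.

[3] T. Ren, F. Cui, A. Atsidakou, S. Sanghavi, N. Ho. Towards statistical and computational complexities of Polyak step size gradient descent. arXiv:2110.07810.

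[4] N. Ho, T. Ren, S. Sanghavi, P. Sarkar, R. Ward. An exponentially increasing step-size for parameter estimation in statistical models. arXiv:2205.07999.

[5] Q. Jin, T. Ren, N. Ho, A. Mokhtari. Statistical and computational complexities of BFGS quasi-Newton method for generalized linear models. arXiv:2206.00207.

[6] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, B. Yu. Singularity, misspecification and the convergence rate of EM. *Ann. Statist.*, 2020.

[7] Y. Wu, H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935.

[8] Y. Takezawa, E. Gorbunov. Last-iterate convergence rate of normalized gradient descent under Hölder smoothness. arXiv:2610.06070.

[9] Y. V. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 2004.

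[10] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.

[11] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[12] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.

[13] A. Jagannath, I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.*, 2017.

[14] M. Sellke. On marginal stability in low temperature spherical spin glasses. arXiv preprint, 2024.

[15] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 2004.

[16] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

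[17] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[18] Z. D. Bai, Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.*, 1988.
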